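\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Player-centered reports and a characterisation of the Shapley value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that each of $n\geq 3$ players knows only the worths of the coalitions he belongs to. The players simultaneously report $k$ real numbers each, depending continuously on what they know, to a referee who knows the worth of the grand coalition. We ask how large $k$ must be for the referee to solve the game. Our main result is that among efficient, covariant values with the null player property, defined on all games, the Shapley value is the only one that can be computed anonymously with $k=1$. Additivity is not assumed. If anonymity is replaced by oddness and a strict monotonicity in the worths of singletons, we obtain a family of random order values, in which the players arrive in the order of first visits of a Markov chain. We also show that the $\tau$-value needs exactly two numbers per player, and that finding a core element of a balanced game needs $\Theta(2^n/n)$.
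\end{abstract}

\section{Introduction}

A cooperative game with transferable utility assigns a worth $v(S)$ to every coalition $S$ of a set $N$ of $n$ players. Solution concepts such as the core, the Shapley value~\cite{Shapley1953} and the $\tau$-value~\cite{Tijs1981} turn these $2^n-1$ numbers into payoffs (see, e.g.,~\cite{Peleg2007}). Their definitions presume that somebody has all the numbers at hand.

The theory of \emph{incomplete games} drops this presumption. It goes back to Willson~\cite{Willson1993} and was developed by Masuya and Inuiguchi~\cite{Masuya2016}. Later, \v{C}ern\'y~\cite{Cerny2022} studied approximations of solution concepts, and \'Uradn\'ik et al.~\cite{Uradnik2024} studied which worths should be revealed. Our starting point is the work of \v{C}ern\'y and Grabisch~\cite{CG2023} on \emph{player-centered} incomplete games, in which the known coalitions are those containing one given player. They describe what this player can deduce by himself about the core, the Shapley value and the $\tau$-value.

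\medskip

If worths are known only inside coalitions, then \emph{every} player holds a player-centered game. None of them knows the whole game, but together they do. This leads to the following question: How much must each player tell about his own incomplete game for the solution to be determined? We let each player send $k$ real numbers to a referee, all at the same time. The numbers must depend continuously on what the player knows, since otherwise one real number could encode everything. Incentives play no role in the paper.

For the Shapley value, $k=1$ suffices. This can be read from a known formula, which appears in the theory of least square values~\cite{Ruiz1998}. Our main result is the converse. Consider, for $n\geq3$, the values on the space of all games which are efficient, covariant under strategic equivalence, and give nothing to null players. The Shapley value is the only one of them that can be computed anonymously from one number per player (Theorem~\ref{thm:shapley}). The reports may be nonlinear and nonsmooth, and the referee's rule need not even be continuous. With two numbers per player, uniqueness fails.

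We then remove anonymity, and ask instead that the value be odd and that a rise in a player's stand-alone worth lower the payoff of every other player. The values computable from one number per player are then exactly those in which the players arrive in the order of first visits of a Markov chain on $N$, with positive initial probabilities and positive transition probabilities between distinct players (Theorem~\ref{thm:markov}). This family lies between the dual weighted Shapley values with positive weights~\cite{Kalai1987} and the random order values~\cite{Weber1988}.

The other two solution concepts of~\cite{CG2023} need more. The $\tau$-value needs exactly two numbers per player (Theorem~\ref{thm:tau}). Finding a single core element needs $\Theta(2^n/n)$ numbers per player on balanced games, which is within a constant factor of revealing the whole game. It still needs $2^{n-O(n^{2/3})}$ on totally balanced games, whereas $n-1$ suffice on exact games (Theorems~\ref{thm:exact}--\ref{thm:totally}).

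\medskip

Measuring communication by the dimension of a message space is due to Hurwicz~\cite{Hurwicz1977} and Mount and Reiter~\cite{Mount1974}. The closest relative of our main theorem is Jordan's result~\cite{Jordan1982} that, under suitable conditions, minimal dimension singles out the competitive mechanism in exchange economies. Nisan and Segal~\cite{Nisan2006} used dimension to prove exponential lower bounds for allocation problems. In those models every agent has his own private data, while here the data overlap: all worths except those of singletons are known to several players. For cooperative games, Procaccia and Rosenschein~\cite{Procaccia2006} counted the bits exchanged by agents who know their own resources and utilities. Nedi\'c and Bauso~\cite{Nedic2013} studied players who know their own coalitions and approach the core by repeated exchanges. Characterisations of the Shapley value without additivity have used marginality~\cite{Young1985}, the potential and consistency~\cite{Hart1989}, and immunity to manipulation~\cite{Basteck2023}, among others. We know of none based on the amount of communication.

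\medskip

Section 2 fixes the notation and the axioms. Section 3 defines reporting schemes and shows that schemes with one number per player have a rigid structure. Section 4 treats the Shapley value, its asymmetric relatives, the $\tau$-value and the core.

\section{Preliminaries}

Throughout, $N=\{1,\dots,n\}$ with $n\geq 3$. We write $i$ for $\{i\}$, $e_i$ for the $i$-th unit vector of $\R^n$, $\one_S$ for the indicator vector of $S\subseteq N$, and $x(S)\coloneqq\sum_{i\in S}x_i$. The transposition of $i$ and $j$ is $\pi_{ij}$. We use the following standard consequence of Brouwer's invariance of domain: if a nonempty open subset of $\R^a$ has a continuous injection into $\R^b$, then $a\leq b$.

\subsection{Classical cooperative games}

A \emph{game} is a function $v\colon 2^N\to\R$ with $v(\emptyset)=0$, and $\Gamma^n$ is the space of all games, with the maximum norm. A vector $x\in\R^n$ is identified with the additive game $S\mapsto x(S)$. For $S\neq\emptyset$, the game $\delta_S$ has worth $1$ at $S$ and $0$ elsewhere. Note that $\delta_i$ and $e_i$ are different games. We put
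\[
d_y\coloneqq\sum_{i\in N}y_i\delta_i\quad(y\in\R^n),\qquad V\coloneqq\{v\in\Gamma^n\mid v(N)=0\},\qquad H\coloneqq\{x\in\R^n\mid x(N)=0\}.
\]
Thus $d_y\in V$ and $H\subseteq V$. A permutation $\pi$ of $N$ acts on games by $(\pi v)(S)=v(\pi^{-1}S)$. Player $i$ is a \emph{dummy} if $v(S\cup i)=v(S)+v(i)$ whenever $i\notin S$, and he is \emph{null} if moreover $v(i)=0$.

A game is \emph{convex} if $v(S)+v(T)\leq v(S\cup T)+v(S\cap T)$ for all $S,T$, and \emph{superadditive} if this holds for disjoint $S,T$. It is \emph{positive} if its M\"obius transform $m^v(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}v(S)$ is nonnegative. Positive games are convex.

\subsection{Solution concepts and axioms}

The \emph{core} is $\Core(v)\coloneqq\{x\in\R^n\mid x(N)=v(N),\ x(S)\geq v(S)\text{ for all }S\}$. A game is \emph{balanced} if its core is nonempty, and \emph{totally balanced} if its restriction to every nonempty coalition is balanced. It is \emph{exact} if for every $S$ some $x\in\Core(v)$ has $x(S)=v(S)$. Convex games are exact, and exact games are totally balanced and superadditive.

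\begin{definition}
A \emph{value} is a map $\psi\colon\Gamma^n\to\R^n$. We call it \emph{admissible} if it satisfies
\begin{enumerate}
\item \emph{efficiency}: $\sum_{i\in N}\psi_i(v)=v(N)$;
\item \emph{covariance}: $\psi(\alpha v+x)=\alpha\psi(v)+x$ for $\alpha>0$ and $x\in\R^n$;
\item the \emph{null player property}: $\psi_i(v)=0$ if $i$ is null in $v$.
\end{enumerate}
\end{definition}

An admissible value gives $v(i)$ to every dummy $i$. In particular, $\psi(x)=x$ for additive games.

\begin{definition}
A value $\psi$ is
\begin{enumerate}
\item \emph{symmetric} if $\pi_{ij}v=v$ implies $\psi_i(v)=\psi_j(v)$;
\item \emph{responsive} if $y_i\neq y_j$ implies $\psi_i(d_y)\neq\psi_j(d_y)$;
\item \emph{competitive} if $\psi_j(v+t\delta_i)<\psi_j(v)$ for $t>0$ and $j\neq i$;
\item \emph{odd} if $\psi(-v)=-\psi(v)$.
\end{enumerate}
\end{definition}

The \emph{Shapley value} $\phi$ gives each player his expected marginal contribution when the players arrive in a uniformly random order. By Shapley's theorem~\cite{Shapley1953,Peleg2007}, it is the only linear, efficient and symmetric value with the null player property. It has the well-known expression (see, e.g.,~\cite{Ruiz1998})
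\begin{equation}\label{eq:shapley}
\phi_i(v)=q_i(v)+\frac1n\Big(v(N)-\sum_{j\in N}q_j(v)\Big),\qquad
q_i(v)\coloneqq\sum_{S\ni i,\ S\neq N}\frac{(|S|-1)!\,(n-|S|-1)!}{(n-1)!}\,v(S).
\end{equation}

Let $b_i\coloneqq v(N)-v(N\setminus i)$ and $a_i\coloneqq\max_{S\ni i}\big(v(S)-b(S\setminus i)\big)$. The game is \emph{quasi-balanced} if $a\leq b$ and $a(N)\leq v(N)\leq b(N)$. In that case, the \emph{$\tau$-value} is the efficient point of the segment joining $a$ and $b$. Convex games are quasi-balanced and satisfy $a_i=v(i)$~\cite{Driessen1985}. Hence, with $g\coloneqq b(N)-v(N)$ and $g_i\coloneqq b_i-v(i)$, a convex game with $\sum_j g_j>0$ has
\begin{equation}\label{eq:tau}
\tau_i(v)=b_i-\frac{g\,g_i}{\sum_{j\in N}g_j}.
\end{equation}

\subsection{Player-centered incomplete games}

Let $\K_i\coloneqq\{S\subseteq N\mid i\in S\}\cup\{\emptyset\}$. The restriction $v^i$ of a game $v$ to $\K_i$ is an \emph{$i$-centered incomplete game}~\cite{CG2023}. We also call it the \emph{view} of player $i$. An \emph{extension} of $v^i$ is a game $w$ with $w^i=v^i$. We employ two extensions, where $j\neq i$:
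\[
(D_iv)(S)\coloneqq\begin{cases}v(S)&\text{if }i\in S,\\ v(S\cup i)-v(i)&\text{if }i\notin S,\end{cases}
\qquad
(M_{ij}v)(S)\coloneqq\begin{cases}v(S)&\text{if }i\in S,\\ v(\pi_{ij}S)&\text{if }i\notin S.\end{cases}
\]
For $v(i)=0$, the first one is the extension $v_0$ of~\cite{CG2023}. The map $D_i$ is linear, player $i$ is a dummy in $D_iv$, and every dummy of $v$ remains a dummy in $D_iv$. The game $M_{ij}v$ is invariant under $\pi_{ij}$, and player $j$ has in it the view $(\pi_{ij}v)^j$. In words, a player can never exclude that he is a dummy, nor that he is symmetric to a given other player.

A map $\rho=(\rho_1,\dots,\rho_n)$ defined on a set of games is \emph{local} if $v^i=w^i$ implies $\rho_i(v)=\rho_i(w)$.

\section{Reporting schemes}

In this section, we define the model and prove the lemmas behind both characterisations.

\begin{definition}
A \emph{$k$-scheme} on a class $C\subseteq\Gamma^n$ consists of continuous maps $\mu_i\colon\{v^i\mid v\in C\}\to\R^k$, $i\in N$, called \emph{reports}, and an arbitrary map $F\colon\R\times(\R^k)^n\to\R^n$. Writing $\mu_i(v)$ for $\mu_i(v^i)$, the scheme \emph{computes} the map
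\[
v\mapsto F\big(v(N),\mu_1(v),\dots,\mu_n(v)\big),\qquad v\in C.
\]
If no class is named, then $C=\Gamma^n$. A scheme on $\Gamma^n$ is \emph{anonymous} if $\mu_{\pi(i)}(\pi v)=\mu_i(v)$ for every permutation $\pi$, and players with equal reports receive equal payoffs.
\end{definition}

The reports, together with $v(N)$, leave a set of compatible games in $C$, which plays the role of the set of extensions in~\cite{CG2023}. In the terminology of that paper, the referee can compute a value exactly when its weak solution (the union over compatible games) is always a single point. He can name a core element exactly when the strong core (the intersection) is always nonempty.

\subsection{Calibration of reports}

The only worth that player $i$ alone knows is $v(i)$, so in the games $d_y$ the reports can be varied independently. We use these games as a scale on which all reports are measured. For a value $\psi$, put $G(y)\coloneqq\psi(d_y)$, and consider two conditions:
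\begin{itemize}
\item[(G1)] $G_i(y)=G_j(y)$ if and only if $y_i=y_j$;
\item[(G2)] if $G(y)=G(y')$ and $y_j=y'_j$ for some $j$, then $y=y'$.
\end{itemize}

\begin{lemma}\label{lem:unique}
Assume (G1) or (G2). Let $Z\subseteq V$ be a set of games vanishing on singletons, closed under replacing one worth by $0$. Let $I,J\subseteq\R$ with $0\in I$, and let $U\coloneqq\{z+d_y\mid z\in Z,\ y\in I^n\}$. Suppose that $\rho,\rho'\colon U\to\R^n$ are local, agree on the games $d_y$, and satisfy $G\circ\rho=G\circ\rho'$ and
\begin{equation}\label{eq:onto}
J\subseteq\{\rho_j(z+t\delta_j)\mid t\in I\}\qquad\text{for all }z\in Z,\ j\in N.
\end{equation}
Then $\rho'_i(v)=\rho_i(v)$ for all $v\in U$ and $i\in N$ with $\rho_i(v)\in J$.
\end{lemma}

\begin{proof}
We use induction on the number of nonzero worths of $z$, the case $z=0$ being assumed. Let $z(S)\neq0$. Then $S\neq N$, and we pick $j\notin S$. Player $j$ does not see $z(S)$, so by induction the claim holds for him in all games $z+d_y\in U$.

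Now let $i\neq j$ and $v=z+d_y$ with $\rho_i(v)\in J$. Player $i$ does not see $y_j$. By~\eqref{eq:onto}, we may therefore change $y_j$ so that $\rho_j(v)=\rho_i(v)$, without changing $\rho_i(v)$ or $\rho'_i(v)$. Then $\rho'_j(v)=\rho_j(v)$. Under (G2), this gives $\rho'(v)=\rho(v)$. Under (G1), the vector $G(\rho(v))=G(\rho'(v))$ has equal coordinates $i$ and $j$, so $\rho'_i(v)=\rho'_j(v)=\rho_i(v)$.
\end{proof}

\begin{lemma}\label{lem:calibration}
Let $\psi$ be a covariant value computed by a $1$-scheme, and assume (G1) or (G2). Then there is a continuous, local, positively homogeneous map $\rho\colon V\to\R^n$ such that
\begin{itemize}
\item[(a)] $\rho(d_y)=y$ for all $y$, and $\psi=G\circ\rho$ on $V$;
\item[(b)] $\rho_i(v)=\rho_i(w)$ implies $\rho_i(v+x)=\rho_i(w+x)$ for all $x\in H$;
\item[(c)] $\rho$ is odd if $\psi$ is odd.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t\neq t'$, $y=t\one_N$ and $y'=y+(t'-t)e_i$. Either condition gives $G(y)\neq G(y')$. Only player $i$ can distinguish $d_y$ from $d_{y'}$, so the continuous function $f_i(t)\coloneqq\mu_i(t\delta_i)$ is injective. It is thus a homeomorphism onto an open interval containing $\mu_i(0)$. For some $\varepsilon>0$, we can therefore define $\rho_i\coloneqq f_i^{-1}\circ\mu_i$ on $\{v\in V\mid\|v\|\leq2\varepsilon\}$. The games $v$ and $d_{\rho(v)}$ produce the same reports, so (a) holds on this set.

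Put $I=[-2\varepsilon,2\varepsilon]$ and $J=[-\varepsilon,\varepsilon]$, and let $Z$ consist of the games in $V$ that vanish on singletons and have norm at most $\eta$. Since $\rho_j(\pm2\varepsilon\delta_j)=\pm2\varepsilon$, the intermediate value theorem gives~\eqref{eq:onto} for small $\eta>0$. For $0<\alpha\leq1$, we apply Lemma~\ref{lem:unique} with $\rho'(v)=\rho(\alpha v)/\alpha$, which is possible because $\psi$ and $G$ are positively homogeneous. We get $\rho(\alpha v)=\alpha\rho(v)$ on a ball around $0$ that does not depend on $\alpha$. From now on, $\rho$ denotes the positively homogeneous extension from this ball to $V$. It is continuous and local, and it satisfies (a) everywhere.

For every $w\in V$, we have $\rho_j(w+t\delta_j)/|t|\to\pm1$ as $t\to\pm\infty$. Hence $t\mapsto\rho_j(w+t\delta_j)$ maps onto $\R$, and we can use Lemma~\ref{lem:unique} with $I=J=\R$ and $U=V$. Fix $x\in H$ and consider the maps
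\[
v\mapsto\rho(v+x)\qquad\text{and}\qquad v\mapsto\rho(d_{\rho(v)}+x).
\]
The $i$-th coordinate of the second one is $\rho_i(\rho_i(v)\delta_i+x)$, so both are local. They agree on the games $d_y$, and composing either with $G$ gives $\psi(v)+x$. Thus they are equal, which proves (b). For (c), apply Lemma~\ref{lem:unique} to $\rho$ and $v\mapsto-\rho(-v)$.
\end{proof}

\subsection{Linearity}

The next lemma shows that linearity passes from the referee's rule to the reports. Its proof is a recursion in the spirit of the potential of Hart and Mas-Colell~\cite{Hart1989}. Call an $n\times n$ matrix $A$ \emph{Laplacian} if its off-diagonal entries are negative and its columns sum to zero. For $\emptyset\neq S\neq N$, the principal submatrix $A_{SS}$ is then strictly diagonally dominant by columns, hence invertible.

\begin{lemma}\label{lem:linear}
Let $\psi$ be admissible, and let $\psi(v)=Ar(v)$ for $v\in V$, where $A$ is Laplacian and $r\colon V\to\R^n$ is local. If $r$ is linear on $H$, then $\psi$ is linear on $\Gamma^n$.
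\end{lemma}

\begin{proof}
Let $V_S$ be the subspace of games in $V$ in which all players of $S$ are dummies. We show by downward induction on $|S|$ that $r$ is linear on $V_S$. This is assumed for $V_N=H$. Let $S\neq N$ and $v\in V_S$. For $j\notin S$, we have $r_j(v)=r_j(D_jv)$ with $D_jv\in V_{S\cup j}$, so $r_j$ is linear on $V_S$. The remaining coordinates solve the system
\[
\sum_{j\in S}A_{ij}r_j(v)=v(i)-\sum_{j\notin S}A_{ij}r_j(v),\qquad i\in S,
\]
whose matrix is invertible, so they are linear too. Hence $\psi$ is linear on $V_\emptyset=V$. Finally, $\psi(v)=\psi(v-v(N)e_1)+v(N)e_1$ for every $v\in\Gamma^n$.
\end{proof}

\section{Computation of solution concepts}

We now go through the solution concepts in increasing order of the number of reports they need.

\subsection{The Shapley value}

Condition (G1) says that the value is symmetric on the games $d_y$ and responsive. Some anonymous schemes ignore the singletons altogether, so responsiveness is not automatic. We first show that the null player property forces it.

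\begin{lemma}\label{lem:responsive}
An admissible value computed by an anonymous $1$-scheme is symmetric and responsive.
\end{lemma}

\begin{proof}
If $\pi_{ij}v=v$, then $i$ and $j$ make equal reports and get equal payoffs, so $\psi$ is symmetric. We prove responsiveness for players $1$ and $2$, the numbering being arbitrary. Below, all games lie in $V$, $l\in\{2,3\}$, and $\xi_l\coloneqq e_1-e_l$. Recall that $\mu_l(v)=\mu_1(\pi_{1l}v)$. Write $v\approx w$ if $\mu_1(\alpha v)=\mu_1(\alpha w)$ for all sufficiently small $\alpha>0$. This equivalence relation depends only on the views of player $1$.

\medskip
\emph{Step 1: We may assume that $t\mapsto\mu_1(v+t\xi_l)$ is strictly increasing for all $v$ and $l$.}
In the game $M_{1l}v+t\xi_l$, players $1$ and $l$ report $\mu_1(v+t\xi_l)$ and $\mu_1(v-t\xi_l)$, and their payoffs differ by $2t$. So these reports differ for $t\neq0$. As $v$ is arbitrary, $\mu_1$ is injective, hence strictly monotone, on every line of direction $\xi_l$. The continuous function $\mu_1(v+\xi_l)-\mu_1(v)$ never vanishes on $V$, and by anonymity its value at $v=0$ is the same for both $l$. Its sign is therefore independent of $v$ and $l$. If it is negative, we change the sign of all reports.

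\medskip
\emph{Step 2: $\psi_1(v)=\psi_l(v)$ if and only if $v\approx\pi_{1l}v$.}
If $v\approx\pi_{1l}v$, the two players make equal reports in some game $\alpha v$, and covariance gives the claim. Conversely, let $\psi_1(v)=\psi_l(v)$. The function $\mu_1-\mu_l$ is positive at $\xi_l$ and negative at $-\xi_l$. For every small $\alpha>0$, it therefore vanishes at some game $\alpha v+t\xi_l$. The two payoffs in that game are equal, but they also differ by $2t$. So $t=0$.

\medskip
\emph{Step 3: If $s\delta_1\approx s'\delta_1$, then $x+s\delta_1\approx x+s'\delta_1$ for all $x\in H$.}
Let $x,x'\in H$ with $x'_1=x'_l$, and put $w=M_{1l}x+x'+s\delta_1+s'\delta_l$. Player $1$ sees $w$ as $x+x'+s\delta_1$, and he sees $\pi_{1l}w$ as $x+x'+s'\delta_1$. The difference $\psi_1(w)-\psi_l(w)$ does not depend on $x'$. By Step 2, if the claimed relation holds for $x$, it holds for $x+x'$. It holds for $x=0$, and $H$ is the sum of its two distinct hyperplanes $x'_1=x'_2$ and $x'_1=x'_3$.

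\medskip
\emph{Step 4: If $x\in H$ and $x_l-x_1=\frac{n}{n-1}s$, then $x+s\delta_1\approx x+\frac{s}{n-1}\xi_l$.}
In the game $u=D_1(s\delta_1)$, player $1$ is a dummy and receives $s$. By symmetry and efficiency, every other player receives $-\frac{s}{n-1}$. Thus $\psi_1(u+x)=\psi_l(u+x)$, and Step 2 gives $u+x\approx\pi_{1l}u+\pi_{1l}x$. Player $1$ sees $u$ as $s\delta_1$. Player $l$ sees $u$ as $s\xi_l$, so player $1$ sees $\pi_{1l}u$ as $-s\xi_l$. The claim follows because $\pi_{1l}x=x+(x_l-x_1)\xi_l$.

\medskip
Suppose now that $\psi_1(d_y)=\psi_2(d_y)$ with $y_1\neq y_2$. By Step 2, $s\delta_1\approx s'\delta_1$ for some $s\neq s'$. If $ss'>0$, say $s'=\lambda s$ with $0<\lambda<1$, then $\mu_1(\alpha s\delta_1)=\mu_1(\alpha\lambda^ms\delta_1)$ for small $\alpha$ and all $m\geq1$. By continuity, $s\delta_1\approx0$, so we may replace $s'$ by $0$. Hence we can assume $\operatorname{sgn}s\neq\operatorname{sgn}s'$.

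Choose $x\in H$ with $x_2-x_1=\frac n{n-1}s$ and $x_3-x_1=\frac n{n-1}s'$. By Steps 3 and 4, for small $\alpha>0$,
\[
\mu_1\Big(\alpha x+\frac{\alpha s}{n-1}\xi_2\Big)-\mu_1(\alpha x)=\mu_1\Big(\alpha x+\frac{\alpha s'}{n-1}\xi_3\Big)-\mu_1(\alpha x).
\]
By Step 1, the left side has the sign of $s$ and the right side has the sign of $s'$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:shapley}
For an admissible value $\psi$ on $\Gamma^n$, $n\geq3$, the following are equivalent:
\begin{enumerate}
\item $\psi$ is the Shapley value;
\item $\psi$ is computed by an anonymous $1$-scheme;
\item $\psi$ is symmetric, responsive, and computed by some $1$-scheme.
\end{enumerate}
\end{theorem}

\begin{proof}
The reports $q_i$ in~\eqref{eq:shapley} show that 1 implies 2, and Lemma~\ref{lem:responsive} shows that 2 implies 3. Assume 3. Then (G1) holds, and the map $\rho$ of Lemma~\ref{lem:calibration} satisfies
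\begin{equation}\label{eq:ties}
\rho_i(v)=\rho_j(v)\iff\psi_i(v)=\psi_j(v),\qquad v\in V.
\end{equation}
Applied to $M_{ij}v$, this gives $\rho_i(v)=\rho_j(\pi_{ij}v)$. Hence the functions $f_{ij}(t)\coloneqq\rho_i(t(e_i-e_j))$ satisfy $f_{ij}=f_{ji}$ and $f_{ij}=f_{lj}$ for distinct $i,j,l$. So they are all equal to one function $f$.

We claim that $f$ is a bijection of $\R$. Let $f(s)=f(s')$ and $t=(s-s')/2$. By Lemma~\ref{lem:calibration}(b) with $x=-\frac{s+s'}2(e_i-e_j)$, we get $f(t)=f(-t)$. This says that $\rho_i$ and $\rho_j$ agree on the additive game $t(e_i-e_j)$, so $t=0$ by~\eqref{eq:ties}. Thus $f$ is injective, and being positively homogeneous, it is also surjective.

Put $r_i\coloneqq f^{-1}\circ\rho_i$. For every $j\neq i$, the function $\rho_i$ takes the same value at $v$ and at $r_i(v)(e_i-e_j)$. Lemma~\ref{lem:calibration}(b) gives $r_i(v+t(e_i-e_j))=r_i(v)+t$. Every $x\in H$ equals $\sum_{j\neq i}(-x_j)(e_i-e_j)$, and the coefficients sum to $x_i$. Therefore
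\[
r(v+x)=r(v)+x,\qquad v\in V,\ x\in H.
\]
As $r(0)=0$, the map $r$ is the identity on $H$.

Let $\bar r$ be the average of the coordinates of $r(v)$, and take $x=\bar r\one_N-r(v)$. All coordinates of $r(v+x)$ are equal, so $\psi(v+x)=0$ by~\eqref{eq:ties} and efficiency. Hence $\psi(v)=r(v)-\bar r\one_N$, which has the form $Ar(v)$ with $A$ Laplacian. By Lemma~\ref{lem:linear}, $\psi$ is linear, and Shapley's theorem gives $\psi=\phi$.
\end{proof}

No hypothesis can be dropped from the implication from 2 to 1.
\begin{itemize}
\item Without efficiency, take $\psi_i(v)=v(i)$.
\item Without the null player property, take $\psi_i(v)=v(i)+\frac1n\big(v(N)-\sum_jv(j)\big)$.
\item Without covariance, take the Shapley value of the game $S\mapsto v(S)+v(S)(v(N)-v(S))$.
\item With two numbers per player, let $i$ report $q_i(v)$ and $v(i)$, and put $c_i=\phi_i(v)-v(i)$. Define
\[
\psi_i(v)=v(i)+\frac{|c_i|}{\sum_j|c_j|}\sum_jc_j,
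\]
with $\psi_i(v)=v(i)$ if $c=0$. This value is admissible and the scheme is anonymous. Unlike $\phi$, it vanishes at $\delta_{\{1,2\}}-\delta_{\{1,3\}}$.
\item Without continuity, these two numbers can be encoded in one.
\end{itemize}
The role of anonymity is the subject of the next subsection.

\subsection{First-visit values}

Let $p\in\R^n$ be a probability vector with positive entries, and let $Q$ be a stochastic matrix with zero diagonal and positive off-diagonal entries. We call $(p,Q)$ a \emph{positive chain}. Let $X_0,X_1,\dots$ be the Markov chain on $N$ with initial distribution $p$ and transition matrix $Q$. Put $R_t\coloneqq\{X_0,\dots,X_t\}$ and $R_{-1}\coloneqq\emptyset$.

\begin{definition}
The \emph{first-visit value} of a positive chain $(p,Q)$ is
\[
\phi^{p,Q}_i(v)\coloneqq\mathbb{E}\sum_{t\geq0:\,X_t=i}\big(v(R_t)-v(R_{t-1})\big).
\]
\end{definition}

Only the first visit to $i$ contributes to the sum. One may think of a token passed among the players, each of whom joins the coalition when he first receives it. Uniform choices give the Shapley value, and $Q_{ij}=p_j/(1-p_i)$ for $j\neq i$ gives the dual weighted Shapley value with weights $p$~\cite{Kalai1987}.

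\begin{lemma}\label{lem:chain}
For a positive chain $(p,Q)$, the map $r$ given by $r_i(v)\coloneqq\mathbb{E}\sum_{t\geq0:\,X_t=i}\big(v(R_t)-v(N)\big)$ is linear and local, and
\begin{equation}\label{eq:chain}
\phi^{p,Q}(v)=v(N)\,p+(\mathrm{Id}-Q^\top)\,r(v).
\end{equation}
Moreover, $r(\delta_i)=p_ie_i$.
\end{lemma}

\begin{proof}
The terms vanish once all players have been visited, which takes finite expected time. So $r$ is well defined and linear. It is local because $X_t=i$ implies $i\in R_t$. Separating $t=0$ and using the Markov property for $t\geq1$, we get
\[
\mathbb{E}\sum_{t\geq0:\,X_t=i}\big(v(R_{t-1})-v(N)\big)=-p_iv(N)+\sum_{j\in N}Q_{ji}r_j(v).
\]
Subtracting this from $r_i(v)$ gives~\eqref{eq:chain}. The last claim holds because $R_t$ is a singleton only for $t=0$.
\end{proof}

\begin{theorem}\label{thm:markov}
A value on $\Gamma^n$, $n\geq3$, is admissible, odd, competitive and computed by a $1$-scheme if and only if it is the first-visit value of a positive chain. The chain is unique.
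\end{theorem}

\begin{proof}
A first-visit value is an average of marginal vectors, so it is linear and admissible. By Lemma~\ref{lem:chain}, it is computed by a $1$-scheme, and it satisfies $\phi^{p,Q}_i(\delta_i)=p_i$ and $\phi^{p,Q}_j(\delta_i)=-p_iQ_{ij}$ for $j\neq i$. Hence it is competitive and determines $(p,Q)$. For the converse, let $\psi$ have the four properties.

\medskip
\emph{Step 1: Condition (G2) holds.}
Let $y\neq y'$ agree in some coordinate. Exchanging them if necessary, $S=\{i\mid y'_i>y_i\}$ is nonempty, and $S\neq N$. Move from $y$ to $y'$ one coordinate at a time. Raising a coordinate in $S$ lowers all payoffs outside $S$, so by efficiency it raises the total payoff of $S$. Lowering a coordinate outside $S$ raises this total as well. Hence $G(y)\neq G(y')$.

Let $\rho$ be given by Lemma~\ref{lem:calibration}. It satisfies $\rho(\alpha v)=\alpha\rho(v)$ for all real $\alpha$.

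\medskip
\emph{Step 2: $\rho_i(v+x)=\rho_i(v)+\rho_i(x)$ for $v\in V$ and $x\in H$.}
Suppose first that $\rho_i(x^0)=1$ for some $x^0\in H$. Using Lemma~\ref{lem:calibration}(b) twice,
\[
\rho_i(v+x)=\rho_i\big(\rho_i(v)x^0+x\big)=\rho_i\big(\rho_i(v)x^0+\rho_i(x)x^0\big)=\rho_i(v)+\rho_i(x).
\]
Otherwise $\rho_i$ vanishes on $H$, and by (b), its zero set is invariant under translations by $H$. By homogeneity, it remains to exclude that $\rho_i(v)=1$ and $\rho_i(v+x)=c\neq1$. In that case, $\rho_i(v+x)=\rho_i(cv)$. Put $t=1/(1-c)$, so that $1+ct=t$, and add $ctx$ to both games. We obtain $\rho_i(v+tx)=c\,\rho_i(v+tx)$. Thus $\rho_i(v+tx)=0$, and so $\rho_i(v)=0$, a contradiction.

\medskip
\emph{Step 3: $\psi$ is linear.}
By Step 2, $\rho$ is linear on $H$. It is injective there, because $G(\rho(x))=x$. So $\R^n=\rho(H)\oplus\R y$ for some $y$, and
\[
G(ty+\rho(x))=G(\rho(td_y+x))=\psi(td_y+x)=tG(y)+x,\qquad t\in\R,\ x\in H.
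\]
Thus $G$ is linear. Its matrix $A$ has columns $\psi(\delta_i)$, so it is Laplacian by efficiency and competitiveness. Lemma~\ref{lem:linear} applies.

\medskip
\emph{Step 4: Identification of the chain.}
Let $\kappa>0$ be the trace of $A$. Put $p_i=A_{ii}/\kappa$, $Q_{ii}=0$, and $Q_{ij}=-A_{ji}/A_{ii}$ for $j\neq i$. Then $(p,Q)$ is a positive chain and $A=\kappa(\mathrm{Id}-Q^\top)\operatorname{diag}(p)$. The map $\chi\coloneqq\psi-\kappa\phi^{p,Q}$ is linear and has the null player property.

We show that $\chi(\delta_S)=0$ by induction on $|S|$. For singletons, this follows from Lemma~\ref{lem:chain}. Let $|S|\geq2$. Every $j\in S$ is null in $\delta_S+\delta_{S\setminus j}$, so $\chi_j(\delta_S)=0$ for $j\in S$. This settles $S=N$. For $S\neq N$, locality shows that $\rho(\delta_S)$ and the vector $r(\delta_S)$ of Lemma~\ref{lem:chain} vanish outside $S$. Hence $\chi(\delta_S)=Ac$ for a vector $c$ supported on $S$. Since $A_{SS}$ is invertible, $c=0$.

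Therefore $\psi=\kappa\phi^{p,Q}$, and efficiency gives $\kappa=1$.
\end{proof}

\subsection{The $\tau$-value}

The $\tau$-value is not defined on all games, so Theorem~\ref{thm:shapley} does not apply to it. Calibration by singletons still gives the answer.

\begin{theorem}\label{thm:tau}
For $n\geq3$, the $\tau$-value is computed by a $2$-scheme on quasi-balanced games. It is not computed by any $1$-scheme, even on positive games.
\end{theorem}

\begin{proof}
Player $i$ knows $b_j$ for every $j\neq i$, and hence he knows $a_i$. It suffices that he reports $a_i$ and $b_{i+1}$, with indices modulo $n$.

Suppose a $1$-scheme computes $\tau$ on positive games. Fix $v$ with $m^v(T)>0$ for all $T\neq\emptyset$. We stay in a ball around $v$ in which this property persists, so that $g$ and all $g_j$ are positive. With $h_j\coloneqq\sum_{l\neq j}g_l$, formula~\eqref{eq:tau} gives
\begin{equation}\label{eq:tau-line}
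\tau_j(v+t\delta_j)=b_j-g+\frac{g\,h_j}{h_j+g_j-t}.
\end{equation}
This is strictly increasing for small $t$, so $t\mapsto\mu_j(v+t\delta_j)$ is strictly monotone near $0$.

Choose a sufficiently small $\varepsilon>0$ with $\varepsilon\neq h_1-g$. By the intermediate value theorem, for every $j\neq1$ there is a small $y_j$ with $\mu_j(v-\varepsilon\delta_{N\setminus1}+y_j\delta_j)=\mu_j(v)$. Put
\[
w\coloneqq v-\varepsilon\delta_{N\setminus1}+\sum_{j\neq1}y_j\delta_j .
\]
Since $w^1=v^1$, the games $v+t\delta_1$ and $w+t\delta_1$ produce the same reports for all small $t$. Passing from $v$ to $w$ increases each of $b_1,g,g_1$ by $\varepsilon$, and changes $h_1$ into some $h'_1>0$. By~\eqref{eq:tau-line}, for all small $t$,
\[
\frac{g\,h_1}{h_1+g_1-t}=\frac{(g+\varepsilon)\,h'_1}{h'_1+g_1+\varepsilon-t}.
\]
Comparing poles gives $h'_1=h_1-\varepsilon$. Comparing numerators then gives $\varepsilon=h_1-g$, a contradiction.
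\end{proof}

\subsection{The core}

A scheme on a class of balanced games \emph{finds a core element} if its output lies in $\Core(v)$ for every $v$ in the class. The first theorem collects the easy cases. Its second part uses the idea of~\cite{CG2023} that the core of a pointwise largest extension lies in the cores of the others.

\begin{theorem}\label{thm:exact}
A core element can be found by a $1$-scheme on convex games, and by an $(n-1)$-scheme on exact games, in which only one player reports.
\end{theorem}

\begin{proof}
The Shapley value of a convex game lies in its core~\cite{Shapley1971}. Let $v$ be exact. Superadditivity gives $D_1v\geq v$, so $\Core(D_1v)\subseteq\Core(v)$. Any $x\in\Core(v)$ with $x_1=v(1)$ lies in $\Core(D_1v)$, which is therefore nonempty. Player $1$ knows this polytope, and he reports $n-1$ coordinates of its point of least Euclidean norm. The report is continuous, because a nonempty polytope with a fixed constraint matrix depends continuously on the right-hand side in the Hausdorff metric~\cite{Hoffman1952}.
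\end{proof}

The lower bounds adapt the \emph{index} argument of one-round communication complexity (see~\cite{Kremer1999}). The game contains many parameters, and every core element reveals one of them, but no player knows which one.

\begin{lemma}\label{lem:index}
Let $\T$ be a finite set, and let $v_{T,\theta}\in V$, for $T\in\T$ and $\theta\in(-\frac14,\frac14)^{\T}$, be balanced games depending continuously on $\theta$. Suppose that
\begin{enumerate}
\item $\Core(v_{T,\theta})\cap\Core(v_{T,\theta'})=\emptyset$ whenever $\theta_T\neq\theta'_T$;
\item for each $i$, there is a partition of $\T$ into at most $c_i$ classes such that the view $v^i_{T,\theta}$ depends only on $\theta$ and on the class of $T$.
\end{enumerate}
If a $k$-scheme finds a core element of all these games, then $k\sum_{i\in N}c_i\geq|\T|$.
\end{lemma}

\begin{proof}
Map $\theta$ to the list of the reports of all players in all their classes. This map is continuous and has at most $k\sum_ic_i$ coordinates. For every $T$, the list determines a core element of $v_{T,\theta}$, and hence determines $\theta_T$. So the map is injective, and invariance of domain applies.
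\end{proof}

To verify the first condition, we use the following standard fact. If $\sum_S\lambda_S\one_S=\one_N$ with $\lambda\geq0$, and $\sum_S\lambda_Sv(S)=v(N)$, then every core element satisfies $x(S)=v(S)$ whenever $\lambda_S>0$.

\begin{theorem}\label{thm:balanced}
For $n\geq3$, the least $k$ such that a $k$-scheme finds a core element on balanced games satisfies
\[
\frac{2^n}{16n}\leq k\leq\Big\lceil\frac{2^n}{n}\Big\rceil.
\]
\end{theorem}

\begin{proof}
Sharing each nonempty coalition equally among its members gives every player the load $(2^n-1)/n$. By integrality of flows, each coalition can be assigned to one of its members so that nobody gets more than $\lceil2^n/n\rceil$ coalitions. The players can then report the whole game.

For the lower bound, let $B=N\setminus\{1,2\}$ and $\T=2^B$. Define $v=v_{T,\theta}$ by $v(N)=0$, $v(\{1,2\})=|T|$, and
\[
v(j)=\begin{cases}-1&\text{if }j\in T,\\0&\text{if }j\in B\setminus T,\end{cases}\qquad
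v(U\cup1)=-\frac{|U|}2+\theta_U,\qquad v(U\cup2)=-\frac{|U|}2-\theta_U
\]
for $U\subseteq B$. All other nonempty coalitions have worth $-n$. Consider
\[
x=-\one_T+\Big(\frac{|T|}2+\theta_T\Big)e_1+\Big(\frac{|T|}2-\theta_T\Big)e_2.
\]
On $U\cup1$ and $U\cup2$, the difference $x-v$ equals $\frac12|U\triangle T|\pm(\theta_T-\theta_U)\geq0$. The remaining core conditions are immediate, so $v$ is balanced.

Give weight $\frac12$ to $T\cup1$, $T\cup2$ and $\{1,2\}$, and weight $1$ to the singletons in $B\setminus T$. Every player is covered with total weight $1$, and the weighted sum of worths is $0$. So every core element gives $T\cup1$ exactly $-|T|/2+\theta_T$.

A player $j\in B$ learns about $T$ only whether $j\in T$, and players $1$ and $2$ learn only $|T|$. Lemma~\ref{lem:index} applies with $\sum_ic_i=2(n-2)+2(n-1)<4n$ and $|\T|=2^{n-2}$.
\end{proof}

The nucleolus of a balanced game lies in its core, so the same two bounds hold for computing the nucleolus on balanced games. The games in this proof need not be superadditive. The last theorem shows that the exponential growth does not depend on this.

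\begin{theorem}\label{thm:totally}
If a $k$-scheme finds a core element on totally balanced games, then $k\geq2^{\,n-O(n^{2/3})}$.
\end{theorem}

\begin{proof}
Let $n$ be large, $m=\lceil n^{1/3}\rceil$, and $h=\big\lfloor\big(n-\binom{2m+2}2\big)/(2m)\big\rfloor$. Choose disjoint blocks $B_1,\dots,B_m$ of $2h$ players each, and let $B$ be their union. Let $\T$ consist of the subsets of $B$ having exactly $h$ players in each block.

We introduce $2m+2$ \emph{types}: $+$, $-$, and $(l,c)$ for $1\leq l\leq m$ and $c\in\{1,2\}$. Label each player outside $B$ by a pair of distinct types, using every pair at least once. Let $L_\sigma$ be the set of players whose label contains the type $\sigma$. The \emph{special} coalitions of types $\pm$ and $(l,c)$ are, respectively,
\[
L_\pm\cup U\quad(U\in\T)\qquad\text{and}\qquad L_{(l,c)}\cup W\quad(W\subseteq B_l,\ |W|=h).
\]
No special coalition contains another, because those of the same type have the same size and the sets $L_\sigma$ are incomparable. A coalition is \emph{ordinary} if it is not special and differs from $\emptyset$ and $N$.

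\medskip
\emph{Step 1: Worths of ordinary coalitions.}
We claim that for an ordinary $S$, the vector $\one_S$ is not a nonnegative combination of indicators of special coalitions. Suppose it is, and let $w_\sigma$ be the total weight of type $\sigma$. The labelled players show that $w_\sigma+w_{\sigma'}\in\{0,1\}$ for $\sigma\neq\sigma'$. If only one type has positive weight, the combination is convex, which forces $S$ to be special. Otherwise these conditions give $w_\sigma=\frac12$ for all $\sigma$. Then $S$ contains all labelled players and $|S\cap B|=\frac12(2mh+2mh)=|B|$, so $S=N$. This proves the claim.

For $K>0$, with $E$ ranging over special coalitions, define
\[
\hat v(S)\coloneqq\max\Big\{n\sum_E\lambda_E-K\sum_{j\in N}\nu_j\ \Big|\ \sum_E\lambda_E\one_E+\nu=\one_S,\ \lambda\geq0,\ \nu\geq0\Big\}.
\]
An optimal dual solution $x$ for $S$ satisfies $x(S)=\hat v(S)$ and $x(S')\geq\hat v(S')$ for all $S'$. Hence $\hat v$ is totally balanced. Clearly $\hat v(E)\geq n$ for special $E$. For ordinary $S$, the feasible set is compact, and by the claim $\sum_j\nu_j$ has a positive minimum on it. We fix $K$ so large that $\hat v(S)\leq-n$ for all ordinary $S$.

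\medskip
\emph{Step 2: The games.}
Let $v=v_{T,\theta}$ agree with $\hat v$ on ordinary coalitions, and put $v(N)=0$,
\[
v(L_\pm\cup U)=-mh\pm\theta_U,\qquad
v(L_{(l,c)}\cup W)=\begin{cases}h&\text{if }W=B_l\setminus T,\\-h&\text{otherwise.}\end{cases}
\]
The restriction of $v$ to an ordinary $S$ is balanced, because $v\leq\hat v$ on subsets of $S$, with equality at $S$. For a special $E$, we have $|v(E)|\leq n$, and all nonempty proper subsets of $E$ are ordinary. So equal division lies in the core of the restriction to $E$.

For $N$, let $x$ equal $-1$ on $T$ and $1$ on $B\setminus T$. Let it equal $\theta_T$ for one player labelled $\{+,(1,1)\}$, $-\theta_T$ for one player labelled $\{-,(1,1)\}$, and $0$ elsewhere. Then $x(N)=0$, $x(L_{(l,c)})=0$, and
\[
x(L_\pm\cup U)-v(L_\pm\cup U)=2|U\setminus T|\pm(\theta_T-\theta_U)\geq0.
\]
The other core conditions hold because $x(B_l\setminus T)=h$ and all coordinates of $x$ are at least $-1$. Hence $v$ is totally balanced.

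\medskip
\emph{Step 3: Counting.}
The $2m+2$ coalitions $L_\pm\cup T$ and $L_{(l,c)}\cup(B_l\setminus T)$ cover every player exactly twice, and their worths sum to $0$. So every core element gives $L_+\cup T$ exactly $-mh+\theta_T$. The view of any player depends on $T$ only through its intersections with at most two blocks. Lemma~\ref{lem:index} gives
\[
k\geq\frac1n\binom{2h}{h}^{m-2}\geq\frac1n\Big(\frac{4^h}{2h+1}\Big)^{m-2}=2^{\,n-O(n^{2/3})},
\]
because $2mh=n-O(n^{2/3})$ and $h=O(n^{2/3})$.
\end{proof}

\section{Conclusions}

We treated a cooperative game as a collection of $n$ player-centered incomplete games and asked how far each of them can be compressed without losing the solution. With continuous simultaneous reports, the Shapley value needs one number per player, the $\tau$-value two, and a core element of a balanced game $\Theta(2^n/n)$. For admissible values, anonymous computation from one number per player characterises the Shapley value. Additivity is thus a consequence of a requirement on communication.

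We leave three questions open.
\begin{enumerate}
\item Can responsiveness be removed from the third statement of Theorem~\ref{thm:shapley}? Lemma~\ref{lem:responsive} derives it only when the scheme itself is anonymous.
\item Does the characterisation hold for values defined only on convex or on superadditive games? Our proof uses games outside these classes.
\item How many rounds of reports are needed to find a core element of a balanced game with polynomially many numbers?
\end{enumerate}

\end{document}
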